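# Reproducibility Certifies Global Optimality: Measuring the Computational Budget of High Dimensional Bayesian Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for Bayesian optimisation (BO) require a non-convex acquisition function to be maximised globally. In high dimensions this step is left to heuristics, and the known guarantees for it need a budget exponential in the dimension. We prove that for stationary Gaussian process priors on homogeneous search spaces, such as the periodic cube, the accuracy of an arbitrary heuristic can be certified without knowing the maximum. Run the heuristic on $n$ copies of a sample path, each randomly shifted and perturbed by noise of size $\tau$, and keep the best point found. The probability of missing the global maximiser is at most $26(1+\sqrt{2\log n})/\tau$ times the probability that two such searches disagree. This factor is independent of the dimension, the kernel and the heuristic, and its order is optimal. Conversely, every sufficiently accurate heuristic passes the test with polynomial overhead. We obtain a Thompson sampling algorithm that chooses its own computational budget and keeps the regret bound of exact maximisation. We also show that NP-hardness of Gaussian spin glass ground states on average would give SAT an instance checker.

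## 1 Introduction

Every iteration of BO contains a global optimisation problem of its own. A grid solves it to accuracy $\zeta$ with about $\zeta^{-D}$ evaluations, where $D$ is the dimension. Tran-The et al. (2020) asked what happens with a smaller budget. They maximise over about $t^{\alpha+1}$ random $d$-dimensional subspaces at iteration $t$, and their regret bound acquires an extra term of order $T^{1-(\alpha+1)/(D-d)}$. Making this term negligible again takes a budget exponential in $D$.

Practitioners instead use multi-start ascent, annealing or local search, with budgets chosen by experience. Analyses of inexact maximisation (Kim and Choi 2019; Kim, Liu and Chen 2025) either take the accuracy of the maximiser as an input or derive it from random coverage of the space. Other methods certify the maximum of one given function (Beugnot, Mairal and Rudi 2023; Xie et al. 2024), but they face worst-case hardness, which already occurs for simple surrogates (Wycoff 2026).

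The usual practical check is to repeat the search and see whether the same point comes back. Stopping rules of this kind (Boender and Rinnooy Kan 1987) cannot exclude a higher peak with a tiny basin of attraction. *What is missing is a way to establish that a given budget is enough, at a cost comparable to that budget.*

We show that the practical check becomes rigorous after a small modification. The reason is geometric. Take one sample path on which the search returns $x$, and another on which $x$ is the global maximiser but is missed. On the segment joining them, the search must pass through a stretch where it returns $x$ only some of the time. An isoperimetric inequality shows that such stretches cannot be much rarer than the missed maxima.

Several earlier ideas are related. Self-testing programs (Blum, Luby and Rubinfeld 1993) deduce correctness from consistency, using algebraic structure. Archer and Kleinberg (2014) prove a local-to-global principle for allocation rules whose local conditions hold everywhere. The equilibration test of Katzgraber, Palassini and Young (2001) for Gaussian spin glasses checks a necessary condition. Bidirectional Monte Carlo (Grosse, Ghahramani and Adams 2015) needs an exact sample generated with the instance. We know of no earlier sufficient test of global optimality with polynomial overhead for general stationary priors. Our contributions are:

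- We prove a dimension-free inequality between the error probability of a search and its disagreement probability (Theorem 1).
- We prove that accurate heuristics pass the test with polynomial overhead (Theorem 2).
- We give a BO algorithm that calibrates its own budget. Its regret bound holds whatever heuristics it is given (Theorem 3).
- We derive an obstacle to proving NP-hardness of maximisation on random sample paths (Corollary 2).

## 2 Preliminaries

Except in Corollary 1, the search space $\mathcal X$ has $N\ge2$ points, with $N$ typically exponential in $D$. A Gaussian process (GP) on $\mathcal X$ can be written as
$$f_g(x)=f_0(x)+\langle g,\phi(x)\rangle,\qquad g\sim\mathcal N(0,I_m),$$
with kernel $k(x,y)=\langle\phi(x),\phi(y)\rangle$. We assume that $\phi$ is injective, so ties have probability zero. We write $x^*$ for the maximiser, $d(x,y)=\|\phi(x)-\phi(y)\|$ and $L=\log(2N)$. None of our bounds depends on $m$.

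**Assumption 1 (Stationarity).** The mean $f_0$ is zero, $k(x,x)=1$, and a group $G$ of permutations acts transitively on $\mathcal X$ and preserves $k$.

One example is a stationary kernel on a grid of spacing $\zeta$ in the cube $[-1,1)^D$ with periodic boundary, where $\log N=D\log(2/\zeta)$. Others are Hamming kernels on binary or categorical variables, and Mallows kernels on permutations.

### Bayesian Optimisation

The objective $f$ is drawn from the prior and observed with independent $\mathcal N(0,\sigma^2)$ noise. Let $\mu_t$ and $\sigma_t^2$ be the posterior mean and variance after $t$ observations, and let $\gamma_T$ be the maximum information gain (Srinivas et al. 2012). The Bayesian cumulative regret is
$$R_T=\mathbb E\sum_{t=1}^T\big(f(x^*)-f(x_t)\big).$$
Thompson sampling uses a posterior draw $\tilde f_t$ as its acquisition function. Averaged over the data, $\tilde f_t$ has the prior law. A maximiser that works on prior draws therefore works at every iteration.

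## 3 Proposed Method

### Search Rule Description

As in the multiple-subspace method, we maximise over a random subset of the search space. Here the subset may depend on the function.

**Definition 1 (Search Rule).** Given $g$, a search rule draws a nonempty random set $Y\subseteq\mathcal X$ and outputs $\hat x=\operatorname{argmax}_{y\in Y}f_g(y)$. Let $\hat x'$ be the output of a second run, independent given $g$. Define
$$\mathrm{err}=\mathbb P(\hat x\ne x^*),\qquad \mathrm{dis}=\mathbb P(\hat x\neq\hat x').$$
The rule has *sensitivity* $\kappa$ if, for every $A\subseteq\mathcal X$, the function $v_A(g)=\mathbb P(Y\cap A=\emptyset\mid g)$ is $\kappa$-Lipschitz.

We need $\mathrm{err}$ to be small, but only $\mathrm{dis}$ can be estimated by simulation.

A *heuristic* $\mathcal A$ is any measurable, possibly randomised, procedure that receives a function and returns a nonempty subset of $\mathcal X$. The subset may be a point, a small box or a union of subspaces. We include maximisation over it in the cost of a call.

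**Definition 2 (Perturbed Restarts).** Fix $n\ge1$ and $\tau\in(0,1]$, and put $\rho=\sqrt{1-\tau^2}$. Draw independent prior paths $h_1,\dots,h_n$ and independent uniform $\omega_1,\dots,\omega_n\in G$. The rule $\mathrm{PR}(\mathcal A)$ uses
$$Y=\bigcup_{i=1}^n\omega_i\Big(\mathcal A\big((\rho f+\tau h_i)\circ\omega_i\big)\Big).$$

**Lemma 1.** *Under Assumption 1, $\mathrm{PR}(\mathcal A)$ has sensitivity $(1+\sqrt{2\log n})/\tau$, and both $\hat x$ and $x^*$ are uniform on $\mathcal X$.*

### The Proposed Algorithm

Throughout, let
$$K=26\,(1+\sqrt{2\log n})/\tau .$$
The algorithm receives heuristics of increasing cost, for example one local optimiser with $2,4,8,\dots$ starting points. The last heuristic returns all of $\mathcal X$. Calibration uses no evaluations of the objective.

> **Algorithm 1: Certified Thompson Sampling**
>
> **Input:** heuristics $\mathcal A_1,\dots,\mathcal A_J$, parameters $n$ and $\tau$, horizon $T$.
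>
> 1. Set $s=\lceil KJT\rceil$.
> 2. For $j=1,2,\dots$, draw $s$ fresh prior paths and run $\mathrm{PR}(\mathcal A_j)$ twice on each. Stop at the first index $\hat\jmath$ for which all $s$ pairs agree.
> 3. For $t=1,\dots,T$, draw $\tilde f_t$ from the posterior, let $x_t$ be the output of $\mathrm{PR}(\mathcal A_{\hat\jmath})$ on $\tilde f_t$, and evaluate the objective at $x_t$.

## 4 Convergence Analysis

We analyse one point $x$ at a time. Define
$$C_x=\{g: f_g(x)\ge f_g(y)\ \forall y\in\mathcal X\},$$
$$q_x(g)=\mathbb P\big(x\in Y\text{ and }f_g(x)\ge f_g(y)\ \forall y\in Y\ \big|\ g\big).$$
Then
$$\mathrm{err}=\sum_x\mathbb E[\mathbf 1_{C_x}(1-q_x)],\qquad \mathrm{dis}=\sum_x\mathbb E[q_x(1-q_x)].\tag{1}$$
The function $q_x$ can drop abruptly when a competitor overtakes $x$. This never happens while $g$ moves towards $C_x$.

**Lemma 2 (One-Sided Smoothness).** *For a rule of sensitivity $\kappa$, any $g$, any $g^*\in C_x$ and any $g'$ on the segment $[g,g^*]$,*
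$$q_x(g')\ge q_x(g)-2\kappa\|g-g'\|.\tag{2}$$

Since (2) holds only in certain directions, we need an isoperimetric inequality that involves only straight segments. The next lemma is a Gaussian relative of the segment inequality of Cheeger and Colding (1996). We prove it by the localisation method of Lovász and Simonovits (1993).

**Lemma 3 (Segment Inequality).** *Let $A_0,A_1\subseteq\mathbb R^m$ and $\psi:\mathbb R^m\to[0,1]$ be Borel. Suppose that the arclength integral of $\psi$ along $[a,b]$ is at least $c>0$ for all $a\in A_0$ and $b\in A_1$. Then, under the standard Gaussian measure,*
$$\mathbb E\psi\ge\sqrt{2/\pi}\;c\,\min\{\mathbb P(A_0),\mathbb P(A_1)\}.$$

**Lemma 4 (Bounding One Point).** *Every Borel function $q_x:\mathbb R^m\to[0,1]$ with property (2) satisfies*
$$\min\big\{\mathbb Eq_x,\ \mathbb E[\mathbf 1_{C_x}(1-q_x)]\big\}\le(4+22\kappa)\,\mathbb E[q_x(1-q_x)].$$

Both sides are usually exponentially small in $D$, but the constant does not depend on their size. Summing over $x$ gives the main result.

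**Theorem 1 (Reproducibility Implies Optimality).** *Consider any GP on $\mathcal X$ and any search rule of sensitivity $\kappa$. Let $p$ and $p^*$ be the laws of $\hat x$ and $x^*$. For every $\lambda\ge1$,*
$$\mathrm{err}\le\lambda(4+22\kappa)\,\mathrm{dis}+\sum_x\big(p^*(x)-\lambda p(x)\big)_+.\tag{3}$$
*In particular, under Assumption 1, for every heuristic $\mathcal A$ the rule $\mathrm{PR}(\mathcal A)$ satisfies*
$$\tfrac12\,\mathrm{dis}\le\mathrm{err}\le K\,\mathrm{dis}.\tag{4}$$

Thus a rule with $\mathrm{err}>\epsilon$ survives $\lceil K\epsilon^{-1}\log(1/\delta)\rceil$ independent trials without a disagreement with probability at most $\delta$. Because $N$ does not appear in (4), the result passes to the continuum.

**Corollary 1 (Continuous Search Space).** *Let $f$ be a centred stationary GP with continuous paths on the periodic cube, with $k(x,y)<k(x,x)=1$ for $x\ne y$. Let $G$ be the group of translations, and let $\mathcal A$ return closed sets. Say that two runs agree if every maximiser of $f$ on $Y\cup Y'$ is an interior point of $Y\cap Y'$. Then $\mathbb P(x^*\notin Y)\le K\,\mathbb P(\text{the runs do not agree})$.*

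We next show that good heuristics pass the test. Call $\mathcal A$ *$(r,\delta)$-accurate* if, on a prior draw, with probability at least $1-\delta$ it returns a set containing every $x$ with $d(x,x^*)<r$. When distinct points are at distance at least $r$, this simply means that it finds $x^*$.

We need an isolation lemma in the spirit of Beier and Vöcking (2006). Let $\mathrm{pack}(h,r)$ be the largest number of points with $f(x)\ge f(x^*)-h$ and pairwise distances at least $r$.

**Lemma 5 (Few Near-Ties).** *Under Assumption 1, if $\theta\in(0,1]$ and $0\le h\le\theta^2r^2/(34L^{3/2})$, then $\mathbb E\,\mathrm{pack}(h,r)\le e^{2\theta}$.*

**Theorem 2 (Accurate Heuristics Pass).** *Under Assumption 1, let $\mathcal A$ be $(r,\delta)$-accurate with $0<r\le2$. Put $\ell=\log(N(n+1))$. If $\tau\le r^2/(136\ell^2)$, then $\mathrm{PR}(\mathcal A)$ satisfies*
$$\mathrm{dis}\le2\,\mathrm{err}\le2\delta+18/n .$$

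Finally, put $\beta_T=4\log(2NT)$ and $C_1=2/\log(1+\sigma^{-2})$.

**Theorem 3 (Regret and Budget).** *Suppose that Assumption 1 holds.*

1. *Thompson sampling with $\mathrm{PR}(\mathcal A)$, for any heuristic $\mathcal A$, satisfies*
$$R_T\le\sqrt{C_1\beta_TT\gamma_T}+2\sqrt{\beta_T}\,(1+KT\,\mathrm{dis}).$$
2. *For any heuristics and any $n,\tau$, Algorithm 1 satisfies*
$$R_T\le\sqrt{C_1\beta_TT\gamma_T}+4\sqrt{\beta_T}.$$
3. *Let $0<r\le2$, $\tau=r^2/(136\ell^2)$ and $n\ge36s/\epsilon$. If $\mathcal A_j$ is $(r,\epsilon/(4s))$-accurate, then $\hat\jmath\le j$ with probability at least $1-\epsilon$. On this event the algorithm makes at most $n(2sj+T)$ calls, all to $\mathcal A_1,\dots,\mathcal A_j$.*

In part 3 we have $s=O(JT\ell^{5/2}/r^2)$, and $\ell$ grows only logarithmically with $n$. Hence $n$ and $s$ can be chosen polynomial in $J$, $T$, $\log N$, $1/r$ and $1/\epsilon$. All proofs are in the Supplementary Material.

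## 5 Discussion

**On the Factor $K$.** Its order cannot be improved when $\tau\sqrt{\log 2n}$ is small. Take $\mathcal X=\{\pm1\}$ and $f(x)=gx$, and let the heuristic return the *minimiser*. Let $F$ be the distribution function of the maximum $Z$ of $n$ standard normals. Given $g$, the search misses $x^*$ with probability $F(\rho|g|/\tau)$. So $\mathrm{err}\to1$ as $\tau\sqrt{\log2n}\to0$. On the other hand, with $Z'$ an independent copy of $Z$,
$$\mathrm{dis}\le2\sqrt{2/\pi}\,\frac\tau\rho\int F(1-F)=\sqrt{2/\pi}\,\frac\tau\rho\,\mathbb E|Z-Z'|=O\Big(\frac{\tau}{\sqrt{\log2n}}\Big),$$
using the standard bound $\operatorname{Var}Z=O(1/\log 2n)$. Without perturbation, this heuristic is perfectly reproducible and always wrong.

**On Annealing.** Some methods need no added noise. Run a chain from a uniform point with $G$-invariant proposals that do not depend on $f$. At step $i$, accept a move from $x$ to $y$ with probability $1/(1+e^{-\lambda_i(f(y)-f(x))})$. Let $Y$ be the set of visited points.

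In any unit direction of $g$, the score of the trajectory is a sum of martingale differences with variances at most $\lambda_i^2$. By Cauchy–Schwarz the sensitivity is at most $\frac12(\sum_i\lambda_i^2)^{1/2}$. Under Assumption 1, (3) then gives
$$\mathrm{err}\le\Big(4+11\big(\textstyle\sum_i\lambda_i^2\big)^{1/2}\Big)\,\mathrm{dis}.$$

**On the Scope.** The certificate concerns the probability of error under the prior, which is what Bayesian regret requires. It does not certify an individual path, and it does not cover the UCB acquisition function. On a non-periodic cube only (3) applies, and we do not know how to bound its last term efficiently. Some such term is necessary without symmetry: a rule that always returns one fixed point has $\kappa=\mathrm{dis}=0$.

**On the Computation Complexity.** Our results do not make maximisation cheap. They show that certifying it costs only polynomially more than performing it, and approximate maximisation suffices for this.

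Indeed, suppose $\mathbb E[f(x^*)-f(\hat x)]\le\delta^3r^2/(1700L^{3/2})$ with $\delta\le1$. Markov's inequality and Lemma 5 with $\theta=\delta/5$ give
$$\mathbb P(d(\hat x,x^*)\ge r)\le\delta/2+e^{2\delta/5}-1\le\delta.$$
Now let distinct points be at distance at least $r$, and let some BO algorithm have regret at most $BT^{1-c}$ for a constant $c>0$. Simulating it and returning a random one of its queries gives an $(r,\delta)$-accurate heuristic after $\mathrm{poly}(B,L,1/r,1/\delta)$ rounds. Hence every efficient BO algorithm with such regret yields an efficient certified one.

Theorem 1 also restricts how hardness can be proved. A *spin glass instance* is a list of sets $E\subseteq\{1,\dots,D\}$ with positive integer weights $w_E$, written in unary. It defines a stationary GP on $\{\pm1\}^D$ by
$$f(x)\propto\sum_Ew_Eg_E\prod_{i\in E}x_i.$$
A *solver* receives an instance, $1/\delta$ in unary, and the Gaussian coefficients to a sufficiently large polynomial number of bits. It must return a maximiser with probability at least $1-\delta$ over the coefficients.

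**Corollary 2.** *If one randomised polynomial-time oracle algorithm decides SAT with every solver as its oracle, then SAT has an instance checker.*

To our knowledge, the existence of such a checker has been open since Blum and Kannan (1995). Mahmoody and Xiao (2010) use it as a barrier in the same way. By contrast, for worst-case coefficients the maximisation problem contains Max-Cut.

## 6 Conclusion

For a stationary GP on a homogeneous space, a perturbed search that is reproducible is globally optimal, and the constant in this implication does not depend on the dimension. The budget needed for acquisition maximisation can therefore be measured by simulation, and Thompson sampling with the measured budget keeps its regret guarantee. The main open question is whether a test with polynomial overhead exists on the non-periodic cube.

# Supplementary Material

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

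## Proof for Lemma 1

Fix $A\subseteq\mathcal X$. The $n$ calls are independent given $g$, so $v_A=a^n$, where $a(g)=\mathbb E\,u(\rho g+\tau z)$ for a measurable $u$ with values in $[0,1]$ and a standard Gaussian $z$. For a unit vector $e$,
$$\partial_ea=\frac\rho\tau\,\mathbb E\big[u(\rho g+\tau z)\langle z,e\rangle\big].$$
Among $[0,1]$-valued functions of $z$ with mean $a$, the last expectation is largest in absolute value for the indicator of a half-space. This standard estimate (Bakry and Ledoux 1996) gives $|\partial_ea|\le\varphi(t)/\tau$ with $t=\Phi^{-1}(a)$. Hence
$$|\partial_ev_A|\le n\Phi(t)^{n-1}\varphi(t)/\tau.$$
If $t\ge\sqrt{2\log n}$, then $n\varphi(t)\le1$. Otherwise, use $\varphi(t)\le(1+t_+)(1-\Phi(t))$ and $n\Phi^{n-1}(1-\Phi)\le1$. Both cases give the stated sensitivity.

Now fix $\omega\in G$, and replace $f,h_i,\omega_i$ by $f\circ\omega,\ h_i\circ\omega,\ \omega^{-1}\omega_i$. This preserves their joint law and leaves the inputs to $\mathcal A$ unchanged. It maps $\hat x$ to $\omega^{-1}\hat x$ and $x^*$ to $\omega^{-1}x^*$. Both laws are therefore invariant, and uniform by transitivity. ∎

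## Proof for Lemma 2

Let $A=\{y:f_g(y)>f_g(x)\}$, so that $q_x(g)=v_A(g)-v_{A\cup\{x\}}(g)$. For $y\notin A$, the inequality $f(y)\le f(x)$ holds at both $g$ and $g^*$. It is affine in $g$, so it also holds at $g'$. Therefore
$$q_x(g')\ge\mathbb P(x\in Y,\ Y\cap A=\emptyset\mid g')=v_A(g')-v_{A\cup\{x\}}(g')\ge q_x(g)-2\kappa\|g-g'\|.\qquad∎$$

## Proof for Lemma 3

We use the localisation lemma (Lovász and Simonovits 1993). It states that if $u_0,u_1$ are lower semicontinuous integrable functions on $\mathbb R^m$ with positive integrals, then there are $a,b\in\mathbb R^m$ and an affine $l:[0,1]\to[0,\infty)$ such that
$$\int_0^1l(t)^{m-1}u_i\big((1-t)a+tb\big)\,dt>0\qquad(i=0,1).$$

*Step 1: regularisation.* By inner regularity we may assume that $A_0$ and $A_1$ are compact and nonempty. By the Vitali–Carathéodory theorem we may replace $\psi$ by a lower semicontinuous majorant, at an arbitrarily small cost in $\mathbb E\psi$. This majorant is an increasing limit of continuous functions $\psi_j$ with values in $[0,1]$.

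Fix $c'\in(0,c)$. The open sets $\{(a,b):\int_{[a,b]}\psi_j>c'\}$ increase with $j$ and cover $A_0\times A_1$. By compactness, one of them contains $U_0\times U_1$ for some open sets $U_i\supseteq A_i$. These two sets are disjoint because $c'>0$. Renaming this $\psi_j$ as $\psi$, it suffices to show
$$\mathbb E\psi\ge\sqrt{2/\pi}\,c'\min_i\mathbb P(U_i).$$

*Step 2: localisation.* Suppose this fails. Apply the localisation lemma to the functions $\sqrt{2/\pi}\,c'\mathbf 1_{U_i}-\psi$, multiplied by the Gaussian density. The resulting segment meets both $U_0$ and $U_1$, so $a\ne b$. Parametrise it by arclength. We obtain a probability density $w$ on an interval, with $\log w(t)+t^2/2$ concave, such that
$$\int\psi w<\sqrt{2/\pi}\,c'\min_iw(U_i).\tag{5}$$

*Step 3: one dimension.* Let $W$ be the distribution function of $w$, and let $t$ be an interior point. If $\log w$ has a nonpositive supergradient at $t$, then $w(t')\le w(t)e^{-(t'-t)^2/2}$ for $t'>t$. Otherwise the same bound holds for $t'<t$. Integrating gives
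$$\min\{W(t),1-W(t)\}\le\sqrt{\pi/2}\,w(t).$$
Let $t_0$ be the median and put $H(t)=\int_{t_0}^t\psi$. By Fubini's theorem,
$$\int|H|w=\int\psi\min\{W,1-W\}\le\sqrt{\pi/2}\int\psi w.$$
For $t\in U_0$ and $t'\in U_1$ we have $|H(t)|+|H(t')|>c'$. Since the two sets are disjoint,
$$\int|H|w\ge\sum_{i=0,1}w(U_i)\inf_{U_i}|H|\ge c'\min_iw(U_i).$$
The last two displays contradict (5). ∎

## Proof for Lemma 4

We may assume $\kappa>0$, since the case $\kappa=0$ follows by a limit. Write $q=q_x$ and put
$$A_0=\{q\ge3/4\},\qquad A_1=C_x\cap\{q\le1/4\},\qquad \psi=q(1-q).$$
Let $u(t)$, $0\le t\le S$, be the values of $q$ along a segment from $A_0$ to $A_1$, parametrised by arclength. By (2), $u(t)+2\kappa t$ is nondecreasing. Hence $u'\ge-2\kappa$ almost everywhere.

Let $\Psi(v)=v^2/2-v^3/3$, which is nondecreasing and $\frac14$-Lipschitz on $[0,1]$. Then $\Psi(u(t))+\kappa t/2$ is nondecreasing. The increment of a nondecreasing function is at least the integral of its derivative, so
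$$-\tfrac{11}{96}=\Psi(\tfrac14)-\Psi(\tfrac34)\ge\Psi(u(S))-\Psi(u(0))\ge\int_0^Su(1-u)u'\ge-2\kappa\int_0^Su(1-u).$$
Lemma 3 therefore applies with $c=11/(192\kappa)$, and gives
$$\min_i\mathbb P(A_i)\le\sqrt{\pi/2}\cdot\tfrac{192}{11}\,\kappa\,\mathbb E\psi\le22\kappa\,\mathbb E\psi.$$
To finish, use the pointwise bounds $q\le\mathbf 1_{A_0}+4\psi$ and $\mathbf 1_{C_x}(1-q)\le\mathbf 1_{A_1}+4\psi$. ∎

## Proof for Theorem 1

Let $a_x=\mathbb E[\mathbf 1_{C_x}(1-q_x)]$. We have $a_x\le p^*(x)$ and $\mathbb Eq_x=p(x)$. Considering the cases $a_x\le p(x)$ and $a_x>p(x)$ separately gives
$$a_x\le\lambda\min\{a_x,p(x)\}+\big(p^*(x)-\lambda p(x)\big)_+.$$
Apply Lemma 4 and sum over $x$ using (1). This proves (3).

For $\mathrm{PR}(\mathcal A)$, Lemma 1 gives $p=p^*$ and $4+22\kappa\le K$. Taking $\lambda=1$ proves the upper bound in (4). The lower bound holds because two different outputs cannot both equal $x^*$. ∎

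## Proof for Corollary 1

Let $\mathcal X_j$ be the grid of spacing $2^{-j}$, and let $Y_j$ consist of its points within $\ell_\infty$ distance $2^{-j}$ of $Y$. This defines a search on $\mathcal X_j$, with error and disagreement probabilities $\mathrm{err}_j$ and $\mathrm{dis}_j$. Its output and the grid maximiser are uniform, as in Lemma 1.

Expand $f$ in independent standard Gaussians $g_1,g_2,\dots$, choosing the basis so that the grid values depend only on the first $m_0$ of them. Let $m\ge m_0$. With the later coordinates fixed, the proofs of Lemmas 1 and 2 give (2) in the first $m$ coordinates. Averaging preserves (2), so Lemma 4 applies to $\mathbb E[q_x\mid g_1,\dots,g_m]$. Letting $m\to\infty$ by martingale convergence and summing over $x$ gives $\mathrm{err}_j\le K\,\mathrm{dis}_j$.

The maximiser $x^*$ is almost surely unique (Kim and Pollard 1990, Lemma 2.6), so the grid maximisers converge to it. If $x^*\notin Y$, they eventually lie outside $Y_j$, because $Y$ is closed. By Fatou's lemma, $\mathbb P(x^*\notin Y)\le\liminf_j\mathrm{err}_j$.

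Every accumulation point of the maximisers on $Y_j\cup Y_j'$ maximises $f$ on $Y\cup Y'$. If the runs agree, these grid points therefore eventually lie in $Y\cap Y'$, and the two grid outputs coincide. Hence $\limsup_j\mathrm{dis}_j\le\mathbb P(\text{the runs do not agree})$. ∎

## Proof for Lemma 5

By monotonicity, take $h=\theta^2r^2/(34L^{3/2})$. Let $V(t)=|\{y:d(x,y)^2<t\}|$, which does not depend on $x$. Put $I=\lceil L/\theta\rceil+1\le3L/\theta$ and $t_i=ir^2/(4I)$ for $1\le i\le I$. Since $1\le V(t_i)\le N$, some $i<I$ satisfies $V(t_{i+1})\le e^\theta V(t_i)$. Put $\lambda=8Ih/r^2$, so that $\lambda\sqrt{2L}\le\theta$.

Suppose that $f_g(y)\ge\max f_g-h$ and $d(x,y)^2<t_i$. We have
$$f_{g+\lambda\phi(x)}=f_g+\lambda-\tfrac\lambda2\,d(x,\cdot)^2.$$
Its maximiser $x'$ therefore satisfies $d(x,x')^2\le d(x,y)^2+2h/\lambda<t_{i+1}$.

Let $A_x$ be the set of $g$ whose maximiser is at squared distance less than $t_{i+1}$ from $x$. Open balls of radius $\sqrt{t_i}$ around $r$-separated points are disjoint, so
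$$V(t_i)\,\mathbb E\,\mathrm{pack}(h,r)\le\sum_x\mathbb P\big(g+\lambda\phi(x)\in A_x\big).$$
Since $x^*$ is uniform, $\mathbb P(A_x)=V(t_{i+1})/N\ge e^{-L}$. Hölder's inequality with exponent $a=1+\sqrt{2L}/\lambda$ gives
$$\mathbb P\big(g+\lambda\phi(x)\in A_x\big)\le\mathbb P(A_x)^{1-1/a}e^{(a-1)\lambda^2/2}\le\mathbb P(A_x)\,e^{\lambda\sqrt{2L}}.$$
Thus $\mathbb E\,\mathrm{pack}(h,r)\le e^\theta V(t_{i+1})/V(t_i)\le e^{2\theta}$. ∎

## Proof for Theorem 2

We use a leave-one-out argument, as in Good (1953). Take independent standard Gaussians $\bar g,z_0,\dots,z_n$ and set $g_i=\sqrt\rho\,\bar g+\sqrt{1-\rho}\,z_i$. Let $x_i^*$ maximise $f_{g_i}$, and let $S_i=\omega_i(\mathcal A(f_{g_i}\circ\omega_i))$, with independent randomness for each $i$.

Given $g_0$, the vector $g_1$ has the law of $\rho g_0+\tau z$. Jensen's inequality therefore gives
$$\mathrm{err}=\mathbb E\big[\mathbb P(x_0^*\notin S_1\mid g_0)^n\big]\le\mathbb E\big[\mathbb P(x_0^*\notin S_1\mid g_0,\bar g)^n\big]=\mathbb P(x_0^*\notin S_1\cup\dots\cup S_n).$$

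Call $i$ *good* if $S_i$ contains every $x$ with $d(x,x_i^*)<r$. Call a good index $i$ *isolated* if $d(x_i^*,x_j^*)\ge r$ for every other good index $j$. If $0$ is good and $x_0^*$ is missed by $S_1,\dots,S_n$, then $0$ is isolated. By exchangeability,
$$\mathrm{err}\le\delta+\frac{\mathbb E[\text{number of isolated indices}]}{n+1}.$$

We have $|f_{z_i}(x)|\le2\sqrt\ell$ for all $i$ and $x$, except with probability at most $N(n+1)e^{-2\ell}\le1/(n+1)$. Since $\tau\le1/2$, we also have $(1-\rho)/\rho\le\tau^2$. Outside the exceptional event, every $x_i^*$ is therefore within
$$h=4\tau\sqrt\ell\le r^2/(34L^{3/2})$$
of optimal for $f_{\bar g}$. The isolated indices then number at most $\mathrm{pack}(h,r)$, computed for $f_{\bar g}$. By Lemma 5 with $\theta=1$, their expected number is at most $e^2+1<9$. ∎

## Proof for Theorem 3

For $N$ centred Gaussians $Z_x$ of variance at most one, we have $\mathbb Ee^{Z_x^2/4}\le2$. By Jensen's inequality, for any event $\mathcal E$ of positive probability,
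$$\mathbb E\big[\max_xZ_x^2\ \big|\ \mathcal E\big]\le4\log\big(2N/\mathbb P(\mathcal E)\big).\tag{6}$$

*Part 1.* We follow the approach of Russo and Van Roy (2014). Given the past, $f$ and $\tilde f_t$ have the same law, and $f$ is independent of $x_t$. Hence
$$\mathbb E[f(x^*)-f(x_t)]=\underbrace{\mathbb E[\max\tilde f_t-\tilde f_t(x_t)]}_{\text{Term 1}}+\underbrace{\mathbb E[\tilde f_t(x_t)-\mu_{t-1}(x_t)]}_{\text{Term 2}}.$$
The search sees only $\tilde f_t$, whose unconditional law is the prior. It therefore errs with probability $\mathrm{err}$. By (6),
$$\text{Term 1}\le4\,\mathrm{err}\sqrt{\log(2N/\mathrm{err})}\le2\sqrt{\beta_T}\,(\mathrm{err}+1/T),$$
where we used that $u\sqrt{\log(2N/u)}$ increases on $(0,1]$.

For Term 2, apply (6) to $Z_x=(\tilde f_t(x)-\mu_{t-1}(x))/\sigma_{t-1}(x)$. Cauchy–Schwarz gives
$$\text{Term 2}\le\big(\beta_T\,\mathbb E\,\sigma_{t-1}^2(x_t)\big)^{1/2}.$$
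Every sequence of queries satisfies $\sum_t\sigma_{t-1}^2(x_t)\le C_1\gamma_T$ (Srinivas et al. 2012, Lemmas 5.3 and 5.4). Summing over $t$,
$$R_T\le\sqrt{C_1\beta_TT\gamma_T}+2\sqrt{\beta_T}\,(1+T\,\mathrm{err}).\tag{7}$$
Now apply (4).

*Part 2.* Let $\mathrm{err}_j$ and $\mathrm{dis}_j$ refer to $\mathrm{PR}(\mathcal A_j)$. Then $\mathbb P(\hat\jmath=j)\le(1-\mathrm{dis}_j)^s$, so
$$\mathbb E\,\mathrm{err}_{\hat\jmath}\le K\sum_j\mathrm{dis}_j(1-\mathrm{dis}_j)^s\le KJ/s\le1/T.$$
Calibration is independent of the objective, so we may average (7) over $\hat\jmath$.

*Part 3.* By Theorem 2 and a union bound, level $j$ shows a disagreement with probability at most $s\big(\epsilon/(2s)+18/n\big)\le\epsilon$. Each level uses $2sn$ calls, and each BO iteration uses $n$. ∎

## Proof for Corollary 2

An instance checker is a randomised polynomial-time algorithm with oracle access to a program $P$. If $P$ decides SAT, the checker must answer correctly with probability at least $2/3$. For every $P$, it may abort, but it must answer wrongly with probability at most $1/3$.

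Amplify the assumed reduction to error $1/10$, and let it make at most $Q$ queries. Use $P$ in the usual binary search and self-reduction to define a maximisation routine $\mathcal A^P$. This routine is exact on the rounded coefficients when $P$ is correct.

For each instance, normalise the variance and identify points with the same feature vector. Unless the problem is trivial, Assumption 1 then holds, and distinct points are at distance at least $r=2/(\sum_Ew_E^2)^{1/2}$. Every difference $f(x)-f(y)$ has standard deviation at least $r$. A union bound over pairs thus shows that polynomial precision affects any comparison below only with exponentially small probability.

Run the reduction with $\mathcal A^P$ as its oracle. Before answering a query with parameter $\delta$, perform
$$s=\lceil(1+K)\delta^{-1}\log(10Q)\rceil$$
trials on fresh paths from the queried instance. A trial passes if $\mathcal A^P$ and two runs of $\mathrm{PR}(\mathcal A^P)$ all return the same point. Abort if any trial fails. Take $\tau=r^2/(136\ell^2)$ and a polynomially large $n\ge180sQ$.

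If $P$ is correct, Theorem 2 bounds the total probability of aborting by $18sQ/n\le1/10$, up to the negligible rounding term.

For arbitrary $P$, let $\eta$ be the failure probability of one trial. By (4), $\mathcal A^P$ errs with probability at most $(1+K)\eta$. So if its error on a queried instance exceeds $\delta$, all $s$ trials pass with probability at most $1/(10Q)$.

Define a valid solver that equals $\mathcal A^P$ wherever its error is at most $\delta$, and is exact elsewhere. Except with probability $1/10$, the checker either aborts or follows a run of the reduction with this solver. It therefore answers wrongly with probability less than $1/3$. ∎
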